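# Certifying almost all quantum states: a constant gap from one second moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Liu, Huber, Liu and Ma proved that random single-qubit Pauli measurements certify almost every $n$-qubit pure state with constant sample complexity and constant robustness. Their main theorem states that the conditional-fidelity observable of a Haar-random state has a constant spectral gap with probability $1-e^{-\Omega(n)}$. We give a short proof of this theorem, with the explicit gap $1/16$. We multiply two reweighted tests whose bases differ on every qubit, and show that the averaged product is exponentially close to the target projector in Frobenius norm. This takes one Taylor expansion, a single-qubit calculation and Markov's inequality, and no random matrix theory. A separate short argument recovers the companion theorem for random graph states.

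## I. Introduction

Quantum certification asks whether a device has prepared the state it was designed to prepare. Projecting onto the target can be as hard as preparing it, so practical tests measure one qubit at a time. Ideally, neither the number of copies nor the tolerated error should depend on the number $n$ of qubits.

Huang, Preskill and Soleimanifar [2] showed that non-adaptive single-qubit measurements certify almost all states, with polynomially many copies and inverse-polynomial tolerance. Adaptive measurements certify every state [3], and one joint measurement on $O(\log n)$ qubits gives constant robustness for almost all states [4]. Du, Liu, Huber, Liu and Ma [1, Theorem 5] obtained constant cost and constant robustness from random Pauli measurements alone. Concurrently, Coladangelo, Li and Slote [5] obtained such guarantees for a different test, which uses only two bases on all but one qubit. Ref. [6] studies the copy complexity of typical states further, and Ref. [7] applies the theorem of Ref. [1] to metrology.

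Both constant-gap proofs are substantial. Ref. [1] bounds the gap by a ratio involving two random operators. The first is controlled by singular-value bounds across all bipartitions, a split by Pauli weight, and the Hanson–Wright and noncommutative Khintchine inequalities. The second needs a separate variance estimate for a quartic Wick polynomial. Ref. [5] develops a weighted uncertainty principle over some fifty pages. This raises a question:

> *Can the constant gap be read off from a single expectation value?*

We show that it can. Section II explains the idea, and Section III recalls the protocol. Section IV proves the main theorem from three lemmas, two of which are proved in Appendix A. Section V and Appendix B treat random graph states and are not needed for the main theorem. Section VI concludes. No result of Refs. [1–7] is assumed.

## II. Overview of methods and results

The test measures all qubits but one in a random Pauli basis $b$, and compares the remaining qubit with the state predicted by the target $\psi$. It is described by an average of projectors, $O_\psi=\mathbb E_b O_b$.

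**Result 1 (Certifying state fidelity, informal).** *Outside an exponentially small fraction of targets, the gap of $O_\psi$ is at least $1/16$ for Haar-random states (Theorem 1) and at least $1/6-o(1)$ for random graph states (Theorem 2). These targets can be certified with constant sample complexity and constant robustness (Proposition 1).*

The obstacle to a direct moment argument is that many vectors partly imitate $\psi$. If a Pauli error $P$ on the measured qubits is diagonal in $b$, then $P|\psi\rangle$ passes the test $O_b$ with certainty. Two choices remove this obstacle.

*Complementary bases.* If $b$ and $b'$ differ on every qubit, no nontrivial Pauli error is diagonal in both. We therefore average a product of two tests over such pairs. Each basis is still uniform on its own, so the product can be compared with $O_\psi$. The pairing occurs only in the analysis, and the protocol is unchanged.

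*A Gaussian weight.* We weight each outcome by a bounded function of its amplitude. Boundedness makes the comparison with $O_\psi$ deterministic. The weight also makes the test smooth, and it is tuned so that the averaged product $M$ satisfies
$$
M|\psi\rangle=|\psi\rangle,\qquad \mathbb E\operatorname{tr}M^2=1+e^{-\Omega(n)} .
$$
The target accounts for the $1$, so all other eigenvalues of $M$ are typically exponentially small.

Several ingredients come from Ref. [1]: the reduction to one retained qubit, the Gaussian representation of the target, the polynomial $|z|^2I-zz^\dagger$, and the factorization of Gaussian diagrams into single-qubit terms, used there for the variance estimate. Mutually unbiased bases are familiar in the design of verification protocols [4, 5, 8]. Our contribution is the operator $M$, for which one moment settles the whole theorem.

## III. Mathematical framework and protocol

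### A. Conditional fidelity and its spectral gap

Split the qubits into a nonempty set $A$ and its complement $B$, and put $m=|B|$. We write $\psi=|\psi\rangle\langle\psi|$, and identify a Pauli basis $b\in\{X,Y,Z\}^m$ with its set of $2^m$ product vectors. For $x\in b$, let $\psi_x$ be the projector onto the span of $(I_A\otimes\langle x|)|\psi\rangle$. Following Ref. [1], define
$$
O_b=\sum_{x\in b}\psi_x\otimes|x\rangle\langle x|,\qquad O_\psi=\mathbb E_b\,O_b,\qquad \Delta(O_\psi)=1-\max_{\phi\perp\psi}\langle\phi|O_\psi|\phi\rangle ,
$$
where $b$ is uniform and $\phi$ ranges over unit vectors. Each $O_b$ is a projector fixing $|\psi\rangle$, so
$$
\Delta(O_\psi)\,(I-\psi)\;\le\; I-O_\psi\;\le\; I-\psi . \tag{1}
$$

It suffices to bound the gap when $A$ is one qubit. Indeed, let $O'$ denote the observable that retains only one chosen qubit of $A$. Then $O'_\psi=\mathbb E_b\sum_{x\in b}O'_{\psi_x}\otimes|x\rangle\langle x|$, and $O'_{\psi_x}\ge\psi_x$ by Eq. (1). Hence $O'_\psi\ge O_\psi$ and $\Delta(O_\psi)\ge\Delta(O'_\psi)$. In all proofs below, $|A|=1$ and $m=n-1$.

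### B. Protocol and performance

**Proposition 1 (From gap to certification; cf. [1]).** *Suppose $|A|=1$ and $\Delta(O_\psi)\ge\Delta>0$. Let $F,\delta\in(0,1)$ and $\gamma\in(0,\tfrac12)$. Non-adaptive Pauli measurements on*
$$
N=\left\lceil\frac{9\ln(1/\delta)}{2\gamma^2\Delta^2(1-F)^2}\right\rceil
$$
*copies of $\rho$ distinguish $\operatorname{tr}(\rho\psi)\le F$ from $\operatorname{tr}(\rho\psi)\ge1-(1-2\gamma)\Delta(1-F)$ with error probability at most $\delta$.*

*Proof.* Measure every qubit in a random Pauli basis, obtaining $y$ on $A$ and $x$ on $B$. The classical shadow $3|y\rangle\langle y|-I$ is an unbiased estimator of the conditional state on $A$ [9]. Thus $\omega=\operatorname{tr}[\psi_x(3|y\rangle\langle y|-I)]\in[-1,2]$ has mean $\operatorname{tr}(O_\psi\rho)$. By Eq. (1), this mean is at most $1-\Delta(1-F)$ in the first case and at least $1-(1-2\gamma)\Delta(1-F)$ in the second. Compare the sample mean with the midpoint of these values and apply Hoeffding's inequality. ∎

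## IV. Constant gap for almost all states

**Theorem 1 (Theorem 5 of Ref. [1], with an explicit constant).** *Let $|\psi\rangle$ be a Haar-random $n$-qubit state and let $A$ be any nonempty set of qubits. With probability $1-e^{-\Omega(n)}$, we have $\Delta(O_\psi)\ge1/16$.*

### A. A product of two tests

Write $|\psi\rangle=g/\|g\|$, where $g\in\mathbb C^2\otimes\mathbb C^{2^m}$ has independent standard complex Gaussian entries. For a unit vector $x$ on $B$, put $g_x=(I\otimes\langle x|)g\in\mathbb C^2$. These vectors are jointly Gaussian, with
$$
\mathbb E\,g_xg_y^\dagger=\langle x|y\rangle I,\qquad \mathbb E\,g_xg_y^{T}=0. \tag{2}
$$
For $z\in\mathbb C^2$, define the $2\times2$ matrices
$$
W(z)=8e^{-|z|^2}\bigl(|z|^2I-zz^\dagger\bigr),\qquad K(z)=I-W(z).
$$
Call two Pauli bases *complementary* if they differ on every qubit. With $(b,b')$ a uniformly random complementary pair, set
$$
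W_b=\sum_{x\in b}W(g_x)\otimes|x\rangle\langle x|,\qquad M=\mathbb E_{b,b'}\,(I-W_b)(I-W_{b'}).
$$
The operator $M$ is Hermitian, because $(b,b')$ and $(b',b)$ have the same law. Since $W(z)z=0$, we have $W_b|\psi\rangle=0$ and $M|\psi\rangle=|\psi\rangle$. Therefore
$$
\|M-\psi\|_F^2=\operatorname{tr}M^2-1. \tag{3}
$$

**Lemma 1 (Comparison).** *For every $g\ne0$, $\;\Delta(O_\psi)\ge\bigl(1-\|M-\psi\|_F\bigr)/15$.*

*Proof.* We have $W(g_x)=w_x(I-\psi_x)$ with $0\le w_x=8|g_x|^2e^{-|g_x|^2}\le 8/e<3$. Hence $2W_b+W_b^2\le15(I-O_b)$. Both $b$ and $b'$ are uniform, and $-(W_bW_{b'}+W_{b'}W_b)\le W_b^2+W_{b'}^2$. It follows that
$$
I-M=\mathbb E\Bigl[W_b+W_{b'}-\tfrac12(W_bW_{b'}+W_{b'}W_b)\Bigr]\le\mathbb E_b\bigl[2W_b+W_b^2\bigr]\le15(I-O_\psi).
$$
For a unit vector $\phi\perp\psi$, we have $\langle\phi|M|\phi\rangle\le\|M-\psi\|_F$, which gives the claim. ∎

### B. The second moment

Let $(b_1,b_2)$ and $(b_3,b_4)$ be independent uniform complementary pairs on $m$ qubits. Write
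$$
\langle h\rangle_m=\mathbb E_{b_1,\dots,b_4}\sum_{x_1\in b_1,\dots,x_4\in b_4}h(x_1,\dots,x_4),\qquad c_{ij}=\langle x_i|x_j\rangle .
$$
If $h$ is a product of overlaps $c_{ij}$ and their absolute values, the sum factorizes over the qubits:
$$
\langle h\rangle_m=\langle h\rangle_1^{\,m}. \tag{4}
$$

A *diagram* $\Gamma$ is a loopless directed multigraph on $\{1,2,3,4\}$ in which the in-degree and out-degree of each vertex are equal and nonzero. Let $|\Gamma|$ be its number of edges, and let $c^\Gamma=\prod_{(i\to j)\in\Gamma}c_{ij}$. Denote by $C$ the cycle $1\to2\to3\to4\to1$ and by $\bar C$ its reverse. Since $I-W_b=\sum_{x\in b}K(g_x)\otimes|x\rangle\langle x|$, expanding the trace gives
$$
\mathbb E_g\operatorname{tr}M^2=\langle c^Cf\rangle_m,\qquad f=\mathbb E_g\operatorname{tr}\bigl[K(g_{x_1})K(g_{x_2})K(g_{x_3})K(g_{x_4})\bigr]. \tag{5}
$$
Two lemmas evaluate this expression. Neither depends on $n$, and both are proved in Appendix A.

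**Lemma 2 (Taylor expansion).** *There are absolute constants $\kappa_\Gamma$, with $\kappa_{\bar C}=1$, such that for all unit vectors $x_1,\dots,x_4$,*
$$
f=\sum_{\text{diagrams }\Gamma:\ |\Gamma|<14}\kappa_\Gamma\,c^\Gamma+O\Bigl(\sum_{i<j}|c_{ij}|^{14}\Bigr).
$$
*The implied constant is absolute.*

**Lemma 3 (Single-qubit factors).**

1. $\langle c^Cc^{\bar C}\rangle_1=1$.
2. $|\langle c^Cc^\Gamma\rangle_1|<1$ *for every diagram $\Gamma\ne\bar C$.*
3. $\langle\,|c^C|\,|c_{ij}|^{14}\rangle_1<1$ *for all $i\ne j$.*

*Proof of Theorem 1.* Insert Lemma 2 into Eq. (5) and apply Eq. (4):
$$
\mathbb E\operatorname{tr}M^2=\sum_{|\Gamma|<14}\kappa_\Gamma\langle c^Cc^\Gamma\rangle_1^{\,m}+O\Bigl(\sum_{i<j}\langle\,|c^C|\,|c_{ij}|^{14}\rangle_1^{\,m}\Bigr).
$$
The number of terms is independent of $m$. By Lemma 3, the term $\Gamma=\bar C$ equals $1$ and all others decay exponentially. Equation (3) gives $\mathbb E\|M-\psi\|_F^2\le e^{-\Omega(n)}$. By Markov's inequality, $\|M-\psi\|_F\le1/16$ with probability $1-e^{-\Omega(n)}$. On this event, Lemma 1 gives $\Delta(O_\psi)\ge1/16$. ∎

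## V. Constant gap for random graph states

Ref. [1] also proves a constant gap for the graph state of a uniformly random graph. That theorem has a short proof too, with the same limiting constant.

**Theorem 2 (Theorem 4 of Ref. [1]).** *Let $|\psi\rangle$ be a uniformly random $n$-qubit graph state and let $A$ be nonempty. With probability $1-e^{-\Omega(n)}$, we have $\Delta(O_\psi)\ge\frac16-e^{-\Omega(n)}$.*

As in Ref. [1], we bound the second eigenvalue by $\frac12+\frac13$ plus a small error. There, the two terms require a variance calculation and an analysis of fourfold intersections of random subspaces. In Appendix B, both follow from one first-moment estimate: a set of well under $n/2$ qubits rarely supports a nontrivial stabilizer.

## VI. Discussion and outlook

The constant gap for Haar-random states follows from the single estimate $\mathbb E\operatorname{tr}M^2=1+e^{-\Omega(n)}$. Because $\operatorname{tr}M^2\ge1$ always holds, this mean also supplies the exponentially small failure probability, and no concentration inequality is needed. We have not optimized the constant $1/16$. Like the original theorem, ours is asymptotic in $n$.

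Lemma 1 is deterministic and applies to any target. It would be interesting to estimate $\operatorname{tr}M^2$ for random brickwork circuits, for which Ref. [1] reports a constant gap numerically. Our argument uses the independent choice of basis on each qubit, so it does not cover the two-basis test of Ref. [5].

## Appendix A: Additional proofs for Haar-random states

### 1. Proof of Lemma 2: Taylor expansion

Let $z$ be a standard complex Gaussian vector in $\mathbb C^2$, and write $\partial_\alpha=\partial/\partial z_\alpha$ and $\bar\partial_\alpha=\partial/\partial\bar z_\alpha$. The weight in $W$ was chosen so that
$$
\mathbb E\,K(z)=0,\qquad \mathbb E\,\partial_\alpha\bar\partial_\beta K(z)=\tfrac12|\alpha\rangle\langle\beta| . \tag{A1}
$$
To check this, absorb $e^{-|z|^2}$ into the Gaussian density. For any polynomial $h$ in $z$ and $\bar z$, this gives
$$
\mathbb E[h(z)W(z)]=\mathbb E\bigl[h(z/\sqrt2)\,(|z|^2I-zz^\dagger)\bigr].
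$$
Taking $h=1$ yields $\mathbb E W=2I-I=I$. Taking $h=\bar z_\alpha z_\beta$ yields
$$
\mathbb E[\bar z_\alpha z_\beta W]=\tfrac12\bigl(3\delta_{\alpha\beta}I-\delta_{\alpha\beta}I-|\alpha\rangle\langle\beta|\bigr)=\delta_{\alpha\beta}I-\tfrac12|\alpha\rangle\langle\beta| .
$$
Integration by parts gives $\mathbb E\,\partial_\alpha\bar\partial_\beta K=\mathbb E[(\bar z_\alpha z_\beta-\delta_{\alpha\beta})K]$, and Eq. (A1) follows.

We use the standard Gaussian interpolation formula, which is itself an integration by parts [10, Lemma 7.2.7]. Let $u,v$ be independent centered real Gaussian vectors with covariances $\Sigma^u,\Sigma^v$, and let $\Phi$ be smooth with bounded derivatives. If $\mathbb E_t$ denotes expectation at the point $\sqrt t\,u+\sqrt{1-t}\,v$, then
$$
\frac{d}{dt}\mathbb E_t\Phi=\mathbb E_tL\Phi,\qquad L=\frac12\sum_{k,l}(\Sigma^u-\Sigma^v)_{kl}\,\partial_k\partial_l .
$$

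Take $u=(g_{x_1},\dots,g_{x_4})$, and let $v$ consist of four independent copies of $z$. By Eq. (2), in complex coordinates,
$$
L=\sum_{i\ne j}c_{ij}\sum_{\alpha}\frac{\partial^2}{\partial z_{i\alpha}\,\partial\bar z_{j\alpha}} .
$$
The function $\Phi=\operatorname{tr}[K(z_1)K(z_2)K(z_3)K(z_4)]$ on $\mathbb C^8$ is fixed, and all its derivatives are bounded. Taylor's theorem in $t$ therefore gives
$$
f=\mathbb E_1\Phi=\sum_{k<14}\frac{\mathbb E_0L^k\Phi}{k!}+O\Bigl(\max_{i\ne j}|c_{ij}|^{14}\Bigr).
$$

Expand $L^k$ and record each factor $c_{ij}$ as an edge $i\to j$. The matrix $K(z_i)$ receives one $\partial$ for each edge leaving $i$ and one $\bar\partial$ for each edge entering $i$. Under $\mathbb E_0$ the four matrices are independent, so each may be replaced by its mean. This mean vanishes if the numbers of $\partial$ and $\bar\partial$ differ, because $K(e^{\mathrm i\theta}z)=K(z)$. It also vanishes if there are no derivatives, by Eq. (A1). Thus only diagrams survive, with coefficients that depend only on $K$.

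For $\bar C$, the $4!$ orderings of the edges cancel the factor $1/4!$. Give the edge $i\to i-1$ the summation index $\alpha_i$, with vertices taken modulo $4$. Vertex $i$ then receives $\partial_{\alpha_i}\bar\partial_{\alpha_{i+1}}$, and Eq. (A1) gives
$$
\kappa_{\bar C}=\sum_{\alpha_1,\dots,\alpha_4\in\{0,1\}}\operatorname{tr}\prod_{i=1}^4\tfrac12|\alpha_i\rangle\langle\alpha_{i+1}|=1 .\qquad\blacksquare
$$

### 2. Proof of Lemma 3: single-qubit factors

Here $b_i\in\{X,Y,Z\}$, with $b_1\ne b_2$ and $b_3\ne b_4$. If $b_i\ne b_j$, then $|c_{ij}|=2^{-1/2}$. If $b_i=b_j$, then $c_{ij}$ is $1$ for $x_i=x_j$ and $0$ otherwise. We prove parts 1 and 2 by distinguishing two cases.

*Case 1: $\Gamma$ has no edge between $\{1,4\}$ and $\{2,3\}$.* Then $c^\Gamma=|c_{14}|^{2p}|c_{23}|^{2q}$ with $p,q\ge1$. On the outcomes with $c^C\ne0$, this quantity depends only on the bases. For fixed bases, $\sum_xc^C=\operatorname{tr}I=2$. Given $(b_1,b_2)$, one of the six choices of $(b_3,b_4)$ satisfies both $b_1=b_4$ and $b_2=b_3$. One satisfies only the first equality, one only the second, and three satisfy neither. Hence
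$$
0<\langle c^Cc^\Gamma\rangle_1=\tfrac26\bigl(1+2^{-q}+2^{-p}+3\cdot2^{-p-q}\bigr)\le\tfrac{11}{12}.
$$

*Case 2: $\Gamma$ has such an edge.* Superimpose the edges of $C$ and $\Gamma$. Let $d(S)$ count the edges, in either direction, between a vertex set $S$ and its complement. Then $d(S)\ge4$ for each of the following sets:

- A single vertex meets two edges of $C$ and at least two of $\Gamma$.
- The sets $\{1,3\}$ and $\{2,4\}$ have all four edges of $C$ on their boundary.
- The sets $\{1,4\}$ and $\{2,3\}$ have two boundary edges from $C$. They have at least two from $\Gamma$, since equally many edges of $\Gamma$ enter and leave any set.

Fix the bases. Merge $i$ and $j$ into one block if they are adjacent in the superimposed graph and $b_i=b_j$. Since $b_1\ne b_2$ and $b_3\ne b_4$, every block is one of the sets just listed. The product $c^Cc^\Gamma$ is nonzero exactly when $x_i$ is constant on each block, which leaves two choices per block. Each edge between different blocks then has modulus $2^{-1/2}$, and there are $\frac12\sum_Sd(S)$ such edges. Thus
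$$
\sum_x|c^Cc^\Gamma|=\prod_{\text{blocks }S}2^{\,1-d(S)/4}\le1 . \tag{A2}
$$
For $\Gamma=\bar C$, the sets $\{1,3\}$ and $\{2,4\}$ are never blocks, and all other listed sets have $d=4$. Since $c^Cc^{\bar C}\ge0$, this proves part 1.

For part 2, suppose that $|\langle c^Cc^\Gamma\rangle_1|=1$. Then every block that occurs for some choice of bases has $d=4$, and all nonzero terms $c^Cc^\Gamma$ have the same phase. We deduce that $\Gamma=\bar C$:

- Every single vertex occurs as a block, since its basis can differ from the other three. So every vertex meets exactly two edges of $\Gamma$, and $\Gamma$ is a $4$-cycle or a pair of $2$-cycles.
- The block $\{1,4\}$ occurs. A pair of $2$-cycles falling under Case 2 would give it $d=6$.
- A $4$-cycle with an edge inside $\{1,3\}$ or $\{2,4\}$ would make that set occur as a block with $d=6$. Hence $\Gamma$ is $C$ or $\bar C$.
- For $\Gamma=C$, the outcomes $(0,+,+,0)$ and $(0,+,+\mathrm i,0)$ give $(c^C)^2=1/4$ and $\mathrm i/8$, whose phases differ.

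*Part 3.* We have $|c^C|=\frac12|c_{23}||c_{41}|$. Choose $l\notin\{i,j\}$. Exactly one of these two overlaps involves $x_l$, and its modulus sums over $x_l$ to at most $\sqrt2$. Bound the other by $1$. The remaining index outside $\{i,j,l\}$ contributes a factor $2$. Finally, $\sum_{x_i,x_j}|c_{ij}|^{14}$ equals $2$ if $b_i=b_j$, which has probability at most $1/3$, and equals $1/32$ otherwise. Therefore
$$
\langle\,|c^C|\,|c_{ij}|^{14}\rangle_1\le\sqrt2\,\Bigl(\frac23+\frac1{32}\Bigr)<0.99 .\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 2

Let $\mathcal S_R$ be the group of stabilizers of $\psi$ supported in a set $R$ of qubits. Let $\Pi_T$ project onto the span of the vectors $P|\psi\rangle$, where $P$ ranges over Pauli strings supported in $T$. We use two standard facts about stabilizer states (see, e.g., Ref. [11]). First, the reduced state $\psi_R$ satisfies
$$
2^{|R|}\,\psi_R\otimes I=\sum_{s\in\mathcal S_R}s=|\mathcal S_R|\,\Pi_{R^c} .
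$$
In particular, its rank is $2^{|R|}/|\mathcal S_R|$, and this number is the same for $R$ and $R^c$. Second, $P|\psi\rangle$ and $P'|\psi\rangle$ are parallel if $PP'$ is a stabilizer up to phase, and orthogonal otherwise. These vectors therefore give an orthonormal basis in which every $\Pi_T$ is diagonal.

The randomness of the graph enters only through one estimate. The product of the generators $X_i\prod_{j\sim i}Z_j$ over a nonempty set $U$ is supported in $R$ exactly when $U\subseteq R$ and every vertex outside $R$ has an even number of neighbors in $U$. For $U\subseteq R$, this has probability $2^{|R|-n}$. Hence
$$
\mathbb E\bigl(|\mathcal S_R|-1\bigr)\le2^{2|R|-n}. \tag{B1}
$$

*The term $1/2$.* The stabilizers that act as $I$ or $b_i$ on each qubit $i\in B$ form a subgroup of order at least $2^{n-m}=2$. They commute with $I\otimes|x\rangle\langle x|$ for all $x\in b$, so they fix the range of $O_b$. Their sum is therefore at least $2O_b$.

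A stabilizer of weight $w$ on $B$ belongs to this subgroup with probability $3^{-w}$ over $b$. This is also the probability that it is supported in $A\cup S$, where $S\subseteq B$ contains each qubit independently with probability $1/3$. Writing $q(S)=2^{m-|S|}/3^m$ for the law of $S$, we obtain
$$
O_\psi\le\frac12\sum_{S\subseteq B}q(S)\,|\mathcal S_{A\cup S}|\,\Pi_{B\setminus S}.
$$
For $|S|\le m/2$, bound the projector by $I$. For the other terms, put $T=B\setminus S$. Equality of ranks gives $q(S)|\mathcal S_{A\cup S}|=2q(T)|\mathcal S_T|$. Since $\mathcal S_T\subseteq\mathcal S_{A\cup T}$, it follows that
$$
O_\psi\le\Bigl(\frac12+\frac32\varepsilon_1\Bigr)I+\mathbb E_{T\sim q}\Pi_T,\qquad \varepsilon_1=\sum_{|S|\le m/2}q(S)\bigl(|\mathcal S_{A\cup S}|-1\bigr). \tag{B2}
$$
By Eq. (B1), $\mathbb E\varepsilon_1\le2^{1-0.2m}+2\Pr[|S|>0.4m]=e^{-\Omega(n)}$.

*The term $1/3$.* We sample $T\sim q$ by the usual two-round exposure. Let $r=0.69$, so that $r^3<1/3$ and $1/(3r)<0.49$. Include each qubit of $B$ in $T'$ with probability $1/(3r)$, and then keep each qubit of $T'$ in $T$ with probability $r$.

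Call $T'$ *good* if $\mathcal S_{T'\cup R}$ is trivial for every $R$ with $|R|\le2$. Let $\varepsilon_2$ be the probability, for the given graph, that $T'$ is not good. By Eq. (B1) and a union bound,
$$
\mathbb E\varepsilon_2\le\Pr[|T'|>0.49n]+n^2\,2^{4-0.02n}=e^{-\Omega(n)} .
$$

Fix a vector $\phi\perp\psi$ of the basis above. Call a Pauli string $P$ on $B$ a *representative* if $P|\psi\rangle\propto|\phi\rangle$. Then $\langle\phi|\mathbb E_T\Pi_T|\phi\rangle$ is the probability that $T$ supports a representative. Representatives have positive weight, and any two differ by a stabilizer.

- If some representative has weight at most $2$, then a good $T'$ supports no other representative. This one is supported in $T$ with probability at most $1/3$.
- Otherwise, a good $T'$ supports at most one representative. It has weight at least $3$, so it survives the second round with probability at most $r^3<1/3$.

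Thus $\mathbb E_T\Pi_T\le\frac13+\varepsilon_2$ on the orthogonal complement of $\psi$. Equation (B2) gives $\Delta(O_\psi)\ge\frac16-\frac32\varepsilon_1-\varepsilon_2$, and Markov's inequality completes the proof. ∎
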